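# Recovering classical negation in logics with negative modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two modal negations and their four restoration companions give rise to 64 extensions of positive logic. We ask over which normal modal logics each of these languages defines classical negation. For 56 languages we give an exact criterion that applies to every consistent normal modal logic. The other eight define classical negation on a finite, reflexive, strongly connected frame precisely when it has no directed cycle of even length, and for them the question is coNP-complete on arbitrary finite frames. For logics presented by an axiom, the question is decidable for 48 languages and undecidable for the remaining 16.

## 1 Introduction

A modal negation reads «not» as «not necessarily» or as «impossibly». Languages with such a negation are of interest chiefly when classical negation is absent, for otherwise they are notational variants of ordinary modal logic. Whether it is absent depends on the frames as well as on the connectives. A language that cannot define classical negation over all frames may do so once an axiom is adopted.

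In this paper we ask exactly which axioms have this effect. We first recall the setting and what is known.

**Restorative modal logics.** The negations ${\smile}$ (unnecessity) and ${\frown}$ (impossibility) are accompanied by connectives for consistency, inconsistency, determinedness and undeterminedness [7, 13]. Adding any subset of these six to positive logic yields a *restorative language*. De Groot, Marcos and Stefanes [6] equipped each of the 64 languages with a notion of simulation and proved Hennessy–Milner-type and Van Benthem-type theorems.

**Definability of classical negation.** The closest earlier result is that of Lahav, Marcos and Zohar [10, Section 6]. They treat a language with four of the six connectives, and several of its fragments, over eight familiar classes of frames. In particular, they give definitions of classical negation over serial and over reflexive frames. In [6, Section 4], simulations are used to show that no restorative language defines classical negation over the class of all frames. The problem is an instance of expressive completeness for modal fragments, a subject surveyed in [2]. To our knowledge, it has not been asked for which modal logics in general a given restorative language is complete.

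**Contributions.** We show that the 64 languages exhibit exactly eight behaviours, and we prove the following.

- For six of the eight families, comprising 56 languages, we characterize the consistent normal modal logics over which classical negation is definable (Theorem 3.2). Kripke completeness is not assumed.
- For the other two families, classical negation is definable on a finite, reflexive, strongly connected frame if and only if the frame has no even cycle. Equivalently, its adjacency matrix has equal determinant and permanent (Theorem 6.2). By a theorem of Robertson, Seymour and Thomas [15] and McCuaig [14], this can be tested in polynomial time.
- For the same two families, the problem becomes coNP-complete once a single world is allowed outside the strongly connected part (Theorem 7.2). We give no general criterion for these families, and unless P = NP none can be tested in polynomial time on finite frames.
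- Given an axiom, definability over the logic it generates is decidable for 48 languages, by inspecting at most three frames with at most two worlds. For the other 16 it is undecidable (Theorem 8.1).

**Structure of the paper.** Section 2 recalls the languages and their simulations. Section 3 states the classification, which is proved in Sections 3 to 5. Sections 6 and 7 deal with the two remaining families. Section 8 concerns decidability, and Section 9 concludes.

## 2 Restorative languages and their simulations

*Modal formulas* are built from countably many letters using the classical connectives, $\Box$ and $\Diamond$. We write ${\sim}$ for classical negation, and put $\Box^{\le n}\varphi:=\bigwedge_{0\le k\le n}\Box^k\varphi$ and $\Diamond^{\le n}\varphi:=\bigvee_{0\le k\le n}\Diamond^k\varphi$.

A *logic* is a normal modal logic. We use three standard facts about the canonical model of a consistent logic $L$ [3]: the formulas true throughout it are exactly those of $L$, distinct worlds are separated by a formula, and the model is modally saturated.

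In a frame $\langle W,R\rangle$, we write $R[w]$ for the set of successors of $w$. A *cycle of length* $k\ge1$ consists of distinct worlds with $w_1Rw_2R\cdots Rw_kRw_1$. We apply connectives to subsets of $W$ as well as to formulas.

**2.1 Definition.** Consider the connectives

$$
\begin{aligned}
{\smile}\varphi&:=\Diamond{\sim}\varphi, &
\mathsf C\varphi&:=\varphi\to\Box\varphi, &
\mathsf I\varphi&:=\varphi\wedge{\smile}\varphi,\\
{\frown}\varphi&:=\Box{\sim}\varphi, &
\mathsf U\varphi&:={\sim}\varphi\wedge\Diamond\varphi, &
\mathsf D\varphi&:=\varphi\vee{\frown}\varphi.
\end{aligned}
$$

A *type* is a set $\Lambda$ of these connectives. The language $\mathcal L_\Lambda$ is generated from the letters by $\top,\bot,\wedge,\vee$ and the members of $\Lambda$.

The symbols $\mathsf C,\mathsf I,\mathsf D,\mathsf U$ stand for consistency, inconsistency, determinedness and undeterminedness. In [6] they are drawn as white and black circles.

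**2.2 Definition.** A type $\Lambda$ *recovers negation* over a logic $L$ if $\varphi\leftrightarrow{\sim}p\in L$ for some $\varphi\in\mathcal L_\Lambda$. It recovers negation over a frame, or a class of frames, if it does so over the corresponding logic.

Recovery persists when $\Lambda$ or $L$ is enlarged. We may substitute $p$ for all other letters in $\varphi$, so from now on $\mathcal L_\Lambda$ has only the letter $p$. We write $\varphi(\chi)$ for the result of substituting $\chi$ for $p$.

We need the simulations of [6] only for types without $\mathsf U$.

**2.3 Definition.** Let $\langle W,R\rangle$ be a frame, $P\subseteq W$ and $\mathsf U\notin\Lambda$. A relation $S$ on $W$ is a *$\Lambda$-simulation for $P$* if, whenever $wSv$, we have that $w\in P$ implies $v\in P$, and the following condition holds for each connective in $\Lambda$.

- (Sim${\smile}$) For each $s\in R[w]$ there is $t\in R[v]$ with $tSs$.
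- (Sim${\frown}$) For each $t\in R[v]$ there is $s\in R[w]$ with $tSs$.
- (Sim$\mathsf C$) For each $t\in R[v]$, either $vSt$, or else $vSw$ and there is $s\in R[w]$ with $sSt$.
- (Sim$\mathsf I$) For each $s\in R[w]$, either $wSs$ or there is $t\in R[v]$ with $tSs$.
- (Sim$\mathsf D$) For each $t\in R[v]$, either $tSv$ or there is $s\in R[w]$ with $tSs$.

We call $S$ *strict* if $wSv$ for some $w\notin P$ and $v\in P$.

Note that (Sim${\smile}$) implies (Sim$\mathsf I$), and (Sim${\frown}$) implies (Sim$\mathsf D$). A world $v$ *subsumes* $w$ if it satisfies every $\mathcal L_\Lambda$-formula true at $w$.

**2.4 Theorem** ([6, Sections 4 and 6]). *Interpret $p$ as $P$.*

(a) *If a $\Lambda$-simulation for $P$ links $w$ to $v$, then $v$ subsumes $w$.*

(b) *If the frame is finite, subsumption is a $\Lambda$-simulation for $P$.*

**2.5 Lemma.** *Let $\mathsf U\notin\Lambda$ and suppose that $\Lambda$ recovers negation over $L$. Let $P$ be the truth set of a modal formula $\chi$ in a model throughout which $L$ is true. Then the underlying frame carries no strict $\Lambda$-simulation for $P$.*

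*Proof.* Let $\varphi\leftrightarrow{\sim}p\in L$ with $\varphi\in\mathcal L_\Lambda$. Then $\varphi(\chi)\leftrightarrow{\sim}\chi\in L$, so $\varphi$ defines the complement of $P$ when $p$ is interpreted as $P$. By Theorem 2.4(a), simulations for $P$ preserve this complement. ∎

## 3 Eight families of types

The *dual* of a formula or type is obtained by interchanging $\wedge$ and $\vee$, $\top$ and $\bot$, ${\smile}$ and ${\frown}$, $\mathsf C$ and $\mathsf U$, and $\mathsf I$ and $\mathsf D$.

**3.1 Lemma.** *A type and its dual recover negation over the same logics.*

*Proof.* By induction, the dual of $\varphi$ is equivalent to ${\sim}\varphi({\sim}p)$. If $\varphi$ is equivalent to ${\sim}p$ over $L$, then so is this formula. ∎

The table below partitions the types. A type belongs to a family if it, or its dual, fits the description. By Lemma 3.1 we may always assume that the type itself does.

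| Family | Contains | Omits | Size | Criterion |
|---|---|---|---|---|
| 1 | | ${\smile},{\frown}$ | 16 | never |
| 2 | ${\smile},\mathsf C,\mathsf U$ | | 12 | $\Diamond\top$ |
| 3 | ${\smile},\mathsf C$ | $\mathsf U$ | 16 | $p\to\Diamond\Diamond^{\le n}p$ |
| 4 | ${\frown},\mathsf C,\mathsf I$ | ${\smile},\mathsf U$ | 4 | $\Diamond\top$ and $\Box^{\le n}(\Diamond p\wedge\mathsf Cp)\to p$ |
| 5 | ${\frown},\mathsf C$ | ${\smile},\mathsf I,\mathsf U$ | 4 | $\Diamond\top$ and $p\to\Box\Diamond^{\le n}p$ |
| 6 | ${\frown}$ | ${\smile},\mathsf C,\mathsf I,\mathsf U$ | 4 | $p\leftrightarrow\Diamond^{2n+1}p$ |
| 7 | ${\frown},\mathsf I$ | ${\smile},\mathsf C,\mathsf U$ | 4 | see Sections 6 and 7 |
| 8 | ${\smile},{\frown}$ | $\mathsf C,\mathsf U$ | 4 | see Sections 6 and 7 |

**3.2 Theorem** (Classification). *Let $L$ be a consistent logic. No type in family 1 recovers negation over $L$. A type in one of the families 2–6 recovers negation over $L$ if and only if, for some $n\ge0$, the formulas listed for its family belong to $L$.*

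The proof consists of the next lemma together with Theorems 4.3, 4.4 and 5.1.

**3.3 Lemma.** *If $\Lambda$ recovers negation over a consistent logic $L$, then $\Diamond\top\in L$ and $\Lambda$ is not in family 1.*

*Proof.* Let $\varphi\in\mathcal L_\Lambda$ define ${\sim}p$, so that $\varphi(\bot)$ and ${\sim}\varphi(\top)$ are in $L$. At a world without successors, each of the six connectives returns a truth value that does not depend on its argument. Hence $\varphi(\bot)\to\varphi(\top)$ holds at such a world. The canonical model therefore has no such world, and $\Diamond\top\in L$.

On both arguments $\top$ and $\bot$, the connectives $\mathsf C,\mathsf D$ return $\top$, while $\mathsf I,\mathsf U$ return $\bot$. If $\Lambda$ were in family 1, an induction would show that $\varphi(\bot)$ and $\varphi(\top)$ are each equivalent to $\top$ or $\bot$, and that the former implies the latter. This contradicts consistency. ∎

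## 4 Types with the consistency connective

In the presence of $\mathsf C$, it is enough to find a formula that obeys excluded middle and rejects $\top$.

**4.1 Lemma.** *Let $\mathsf C\in\Lambda$. Then every $\Box^{\le k}$ is definable in $\mathcal L_\Lambda$. Moreover, $\Lambda$ recovers negation over $L$ whenever some $\theta\in\mathcal L_\Lambda$ satisfies $p\vee\theta\in L$ and ${\sim}\theta(\top)\in L$.*

*Proof.* The first claim holds because $\Box^{\le k+1}p$ is equivalent to $\Box^{\le k}p\wedge\mathsf C\Box^{\le k}p$. For the second, let $d$ be the modal depth of $\theta$, and put

$$\varphi:=\theta\wedge\bigwedge_{k<d}\mathsf C\Box^{\le k}p.$$

Consider a world of the canonical model. If $p$ is false there, every conjunct is true. If $p$ and $\varphi$ were both true there, then so would be $\Box^{\le d}p$. Then $\theta$ and $\theta(\top)$ would have the same truth value, which is impossible. So $\varphi\leftrightarrow{\sim}p\in L$. ∎

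For families 2–4, the criterion amounts to the exclusion of some very small frames. This is a splitting phenomenon of the kind studied by Blok [4] and Kracht [9]. Let $\mathfrak F_0$ be a single irreflexive world, and let

$$\mathfrak F_1:=\langle\{0,1\},\{(0,1),(1,1)\}\rangle,\qquad \mathfrak F_2:=\langle\{0,1\},\le\rangle.$$

**4.2 Lemma.** *Let $\mathfrak M$ be a generated submodel of the canonical model of $L$, and let $j\in\{1,2\}$. If the map sending each world to its truth value of $p$ is a bounded morphism onto $\mathfrak F_j$, then $\mathfrak F_j$ validates $L$.*

*Proof.* The preimage of any subset of $\{0,1\}$ is defined in $\mathfrak M$ by one of $\bot,p,{\sim}p,\top$. A refutation of a formula on $\mathfrak F_j$ thus yields a refutation in $\mathfrak M$ of one of its substitution instances. ∎

**4.3 Theorem.** *Let $L$ be a consistent logic, let $j\in\{0,1,2\}$, and let $\Lambda$ be in family $j+2$. The following are equivalent:*

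(i) *$\Lambda$ recovers negation over $L$;*

(ii) *none of $\mathfrak F_0,\dots,\mathfrak F_j$ validates $L$;*

(iii) *$L$ meets the criterion for family $j+2$.*

*Proof.* (i) ⇒ (ii). Lemma 3.3 excludes $\mathfrak F_0$. On $\mathfrak F_1$ and $\mathfrak F_2$, consider the relation $\le$ and the set $P=\{1\}$. Condition (Sim${\frown}$) holds because every world sees $1$. Conditions (Sim$\mathsf C$) and (Sim$\mathsf I$) hold because $R$ is contained in $\le$. On $\mathfrak F_1$ we also have (Sim${\smile}$), because $1$ is the only successor of each world. So Lemma 2.5 excludes $\mathfrak F_1$ for family 3, and both frames for family 4.

(ii) ⇒ (iii). If the canonical model had a world without successors, substituting $\top$ and $\bot$ for letters would show that $\mathfrak F_0$ validates $L$. So the canonical model is serial and $\Diamond\top\in L$. This settles $j=0$. For the other cases, suppose that the criterion fails for every $n$.

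*Case $j=1$.* Each formula ${\sim}p\wedge\Box\Box^{\le n}p$ is consistent with $L$, and these formulas grow stronger with $n$. So some canonical world $w$ satisfies them all. By seriality, Lemma 4.2 applies to $\mathfrak F_1$ and the submodel generated by $w$. This contradicts (ii).

*Case $j=2$.* In the same way, we find a world refuting $p$ whose generated submodel satisfies $\Diamond p\wedge\mathsf Cp$ everywhere. If some world $x$ of this submodel satisfies ${\sim}p\wedge\Box p$, Lemma 4.2 applies to $\mathfrak F_1$ and the submodel generated by $x$. Otherwise each world refuting $p$ has successors of both kinds, and the lemma applies to $\mathfrak F_2$ and the whole submodel. Both outcomes contradict (ii).

(iii) ⇒ (i). *Case $j=0$.* Over serial models, $({\smile}p\vee\mathsf Up)\wedge\mathsf Cp$ defines ${\sim}p$, as observed in [6, 10].

*Case $j=1$.* Take $\theta:={\smile}\Box^{\le n}p$, which is equivalent to $\Diamond\Diamond^{\le n}{\sim}p$. Substituting ${\sim}p$ in the axiom gives $p\vee\theta\in L$, and $\theta(\top)$ is unsatisfiable. Now apply Lemma 4.1.

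*Case $j=2$.* Put $\psi:=p\vee{\frown}p$. In serial models $\mathsf C\psi$ implies $\Diamond\psi$: where $\psi$ is true we get $\Box\psi$, and where it is false we have $\Diamond p$. Substituting $\psi$ in the axiom therefore gives $\Box^{\le n}\mathsf C\psi\to\psi\in L$. As $\mathsf I\psi$ is the classical negation of $\mathsf C\psi$, this says that $p\vee\theta\in L$ for

$$\theta:={\frown}p\vee\Diamond^{\le n}\mathsf I\psi.$$

Seriality gives ${\sim}\theta(\top)\in L$. Finally, $\theta$ is expressible in $\mathcal L_\Lambda$, because $\Diamond^{\le k+1}\mathsf I\psi$ is equivalent to $\Diamond^{\le k}\mathsf I\psi\vee\mathsf I\Box^{\le k}\mathsf C\psi$. So Lemma 4.1 applies again. ∎

Family 5 leads to the cyclicity axioms, which are known from the description of semisimple varieties of modal algebras [8].

**4.4 Theorem.** *A type in family 5 recovers negation over a consistent logic $L$ if and only if $L$ contains $\Diamond\top$ and $p\to\Box\Diamond^{\le n}p$ for some $n$.*

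*Proof.* If $L$ contains these formulas, apply Lemma 4.1 to $\theta:={\frown}\Box^{\le n}p$, which is equivalent to $\Box\Diamond^{\le n}{\sim}p$.

Conversely, suppose that negation is recovered, so that $\Diamond\top\in L$. If no cyclicity axiom is in $L$, some canonical world $w$ satisfies ${\sim}p\wedge\Diamond\Box^{\le n}p$ for all $n$. By modal saturation, $w$ has a successor that generates a submodel $Y$ in which $p$ is true everywhere. Put

$$S:=(\{w\}\cup Y)\times Y.$$

Condition (Sim$\mathsf C$) holds because $Y$ is closed under successors. Condition (Sim${\frown}$) holds because, in addition, each world of $\{w\}\cup Y$ has a successor in $Y$. So $S$ is a strict $\{{\frown},\mathsf C,\mathsf D\}$-simulation for the truth set of $p$, contradicting Lemma 2.5. ∎

## 5 A single negation

Since $\mathsf D$ is definable from ${\frown}$, family 6 is represented by the type $\{{\frown}\}$.

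**5.1 Theorem.** *The type $\{{\frown}\}$ recovers negation over a consistent logic $L$ if and only if $p\leftrightarrow\Diamond^Np\in L$ for some odd $N$.*

*Proof.* Given the axiom, $\Diamond$ has the monotone inverse $\Diamond^{N-1}$ on the Lindenbaum algebra of $L$. It is thus an order automorphism, and so it commutes with complementation. As $N$ is odd, ${\frown}^Np$ is equivalent to ${\sim}\Diamond^Np$, hence to ${\sim}p$.

Conversely, let $\varphi\in\mathcal L_{\{{\frown}\}}$ define ${\sim}p$. We work in the canonical model, which is serial.

*Step 1: for each $w$ there is $x$ with $R[x]=\{w\}$.* Let $\chi\in w$, and suppose that $\Box\chi$ is inconsistent with $L$. Then every world has a successor in the truth set $P$ of ${\sim}\chi$. Hence the relation $\{(u,v)\mid u\in P\text{ implies }v\in P\}$ satisfies (Sim${\frown}$). It is strict, since $P$ is nonempty and omits $w$. This contradicts Lemma 2.5.

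As $w$ is closed under conjunction, the set $\{\Box\chi\mid\chi\in w\}$ is therefore consistent. Any world $x$ containing it has $R[x]\subseteq\{w\}$, and seriality gives equality.

*Step 2: $R$ is a function.* Let $uRw$, and take $x$ as in Step 1, so that $R[x]\subseteq R[u]$. The identity relation together with the pair $(u,x)$ satisfies (Sim${\frown}$). If $u\ne x$, it is a strict simulation for the truth set of any formula true at $x$ and false at $u$. Hence $u=x$ and $R[u]=\{w\}$. Write $f(u)$ for the unique successor of $u$.

*Step 3: $f$ has odd order.* Let $d$ be the modal depth of $\varphi$. By induction on $\varphi$, the truth value of $\varphi(\chi)$ at $w$ is a fixed Boolean function of the values of $\chi$ at $w,f(w),\dots,f^d(w)$. This function is monotone in the arguments of even index and antitone in those of odd index.

Suppose that $f^i(w)\ne w$ for every odd $i\le d$. Choose $\chi$ true at $w$ and false at all these $f^i(w)$. Since $\varphi(\bot)$ is true at $w$, monotonicity makes $\varphi(\chi)$ true at $w$. This contradicts the truth of $\chi$ there.

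So each world has an odd period of at most $d$. If $N$ is the product of the odd numbers up to $d$, then $f^N$ is the identity, and $p\leftrightarrow\Diamond^Np\in L$. ∎

This completes the proof of Theorem 3.2. For frames, the criteria read as follows.

**5.2 Corollary.** *Over a nonempty class of frames, negation is recovered:*

- *by family 2 iff the frames are serial;*
- *by family 3 iff, for some $n$, every world lies on a cycle of length at most $n$;*
- *by family 5 iff the frames are serial and, for some $n$, every edge lies on a cycle of length at most $n$;*
- *by family 6 iff, for some $n$, every frame is a disjoint union of cycles of odd length at most $n$.*

*Over a finite frame, family 4 recovers negation iff the frame is serial and each strongly connected component contains a world with no successor outside that component.*

*Proof.* The four items are the usual frame correspondents of the axioms, obtained by making $p$ true at a single world.

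For the last claim, let the frame be serial. The axioms of family 4 weaken as $n$ grows, so take $n\ge|W|$. If the axiom fails at $w$, then $p$ is false at $w$ and is preserved along all edges reachable from $w$. So $p$ is false throughout the component of $w$. Each world of that component satisfies $\Diamond p$, and so has a successor outside it. Conversely, if every world of some component has a successor outside it, the axiom is refuted by making $p$ true exactly off that component. ∎

## 6 Even cycles

Up to duality, each language in families 7 and 8 is at least as expressive as $\mathcal L_{\{{\frown},\mathsf I\}}$ and at most as expressive as $\mathcal L_{\{{\smile},{\frown}\}}$. We can therefore treat both families at once, by proving definability in the former language and undefinability in the latter.

Call a set $X$ of worlds *balanced* if every world has a successor in $X$ and a successor outside $X$. The next lemma is an elementary form of the link between two-colourings and even cycles found by Seymour [16].

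**6.1 Lemma.** *A finite, reflexive, strongly connected frame has a balanced set if and only if it has a cycle of even length.*

*Proof.* Given a balanced set $X$, start anywhere and keep moving to a successor on the other side of $X$. The first repetition closes an alternating cycle, which has even length.

Conversely, put every second world of an even cycle into $X$, and leave its other worlds out. Treat the remaining worlds in order of their distance to the cycle, placing each on the side opposite to one of its successors closer to the cycle. Every world then sees the other side, and it sees its own side by reflexivity. ∎

In any reflexive frame, let $d_X(w)$ be the length of a shortest path from $w$ to a world outside $X$, or $\infty$ if there is none. Then

$$\Box^kX=\{w\mid d_X(w)>k\},\qquad \mathsf I\Box^kX=\{w\mid d_X(w)=k+1\}.\tag{1}$$

**6.2 Theorem** (Even cycles). *Let $\Lambda$ be in family 7 or 8, and let $\mathfrak F$ be a finite, reflexive, strongly connected frame. The following are equivalent:*

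(i) *$\Lambda$ recovers negation over $\mathfrak F$;*

(ii) *$\mathfrak F$ has no cycle of even length;*

(iii) *the adjacency matrix of $\mathfrak F$ has equal determinant and permanent.*

*Moreover, a single $\mathcal L_\Lambda$-formula with $O(n^2)$ distinct subformulas defines ${\sim}p$ on all such frames that satisfy* (ii) *and have at most $n$ worlds.*

*Proof.* (i) ⇒ (ii). If there is an even cycle, take a balanced set $X$. Then ${\frown}X=\varnothing$ and ${\smile}X=W$, and both negations interchange $\varnothing$ and $W$. Interpreting $p$ as $X$, every formula of $\mathcal L_{\{{\smile},{\frown}\}}$ has truth set $\varnothing$, $X$ or $W$. None of these is $W\setminus X$.

(ii) ⇒ (i). Let $|W|\le n$. The formula $p\wedge{\frown}\mathsf Ip$ says $p\wedge\Box(p\to\Box p)$, which on reflexive frames is equivalent to $\Box\Box p$. So every even power of $\Box$ is expressible with ${\frown}$ and $\mathsf I$, and so are

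$$\omega:=\bigvee_{k<n}\mathsf I\Box^{2k}p,\qquad \nu:={\frown}\omega\wedge{\frown}\Box^{2n}p.$$

We claim that, for every $X\subseteq W$,

$$\nu(X)\subseteq W\setminus X,\qquad\text{and}\qquad \nu(X)\ne\varnothing\ \text{ if }X\ne W.\tag{2}$$

For $X=W$, the second conjunct of $\nu$ is false everywhere. So let $X\neq W$. By strong connectivity, $d_X(w)<n$ for all $w$. By (1), the second conjunct is now true everywhere, and $\omega(X)$ is the set of worlds at which $d_X$ is odd.

A world in $X$ sees itself and a world at which $d_X$ is smaller by one. It thus has successors both inside and outside $\omega(X)$. In particular it is not in $\nu(X)$, which proves the inclusion in (2). A world outside $X$ has $d_X=0$ and sees itself, so it too has a successor outside $\omega(X)$.

If $\nu(X)$ were empty, every world would also have a successor inside $\omega(X)$. Then $\omega(X)$ would be balanced, contrary to (ii) and Lemma 6.1. This proves (2).

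Now put $\varphi_0:=p$ and $\varphi_{i+1}:=\varphi_i\vee\nu(\varphi_i)$. By (2), the truth sets of the $\varphi_i$ grow strictly until they reach $W$, so $\varphi_n$ is true everywhere. Again by (2), each $\nu(\varphi_i)$ implies ${\sim}p$. Hence

$$\bigvee_{i<n}\nu(\varphi_i)$$

defines ${\sim}p$. This formula depends only on $n$, and each of its $n$ stages adds $O(n)$ subformulas.

(ii) ⇔ (iii). This equivalence is well known; see [17]. The permanent exceeds the determinant by twice the number of odd permutations of $W$ whose graph is contained in $R$. An odd permutation has a cycle of even length. Conversely, an even cycle extends by loops to an odd permutation. ∎

**6.3 Example.** Add loops to a directed cycle of length $m\ge2$. On the resulting frame, $p\wedge{\smile}p$ is satisfiable and $p\vee{\frown}p$ is refutable, so neither negation is classical. Together they nevertheless define classical negation exactly when $m$ is odd.

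The existence of an even cycle in a finite directed graph is decidable in polynomial time [14, 15], and hence so is condition (i). Conversely, any test for (i) solves the even cycle problem: add loops to the graph and apply the test to each strongly connected component.

For family 8 there is also a complete answer on transitive frames, finite or not.

**6.4 Proposition.** *A type in family 8 recovers negation over a nonempty class of transitive frames if and only if the frames are partial orders whose chains have a common finite bound on their size.*

*Proof.* Suppose that $\varphi\in\mathcal L_{\{{\smile},{\frown}\}}$ defines ${\sim}p$. The larger type $\{{\smile},{\frown},\mathsf C\}$ then recovers negation too. By Corollary 5.2 every world lies on a cycle, so by transitivity it is reflexive.

Write $\varphi$ as a positive combination of $p$ and $m$ formulas beginning with ${\smile}$ or ${\frown}$. Two worlds that disagree on $p$ cannot agree on all $m$ formulas, since $\varphi$ would then pass from the world refuting $p$ to the other one. Mutually accessible worlds have the same successors, so this gives antisymmetry. Along a chain, each of the $m$ formulas changes its truth value at most once. Letting $p$ alternate shows that no chain has more than $m+1$ worlds.

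For the converse, let $n$ bound the size of chains. Put

$$\xi_0:=\zeta_0:=p,\qquad \xi_{k+1}:=p\wedge{\smile}\zeta_k,\qquad \zeta_{k+1}:=p\vee{\frown}\xi_k.$$

Let $\ell(w)\le n$ be the greatest length of a path from $w$ along which $p$ alternates. By induction, $\xi_k$ is true at $w$ iff $p$ is true there and $\ell(w)\ge k$. Likewise, $\zeta_k$ is false at $w$ iff $p$ is false there and $\ell(w)\ge k$.

If $p$ is false at $w$, then ${\smile}\zeta_k\wedge{\frown}\xi_k$ is true at $w$ for $k=\ell(w)$. If $p$ and ${\smile}\zeta_k$ are true at $w$, then so is $\xi_{k+1}$, hence $\xi_k$, and therefore ${\frown}\xi_k$ is false there. So $\bigvee_{k\le n}({\smile}\zeta_k\wedge{\frown}\xi_k)$ defines ${\sim}p$. ∎

## 7 Arbitrary finite frames

By Theorem 3.2 and Corollary 5.2, recovery over a finite frame can be tested in polynomial time for families 1–6. We now determine its complexity for the other two.

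**7.1 Lemma.** *A type $\Lambda$ fails to recover negation over a finite frame $\mathfrak F$ if and only if there are worlds $w$ and $v$, in possibly different models on $\mathfrak F$, such that $w$ refutes $p$, $v$ satisfies $p$, and $v$ subsumes $w$.*

*Proof.* Such a pair rules out a definition. If there is no such pair, then for each pointed model $w$ refuting $p$ and each pointed model $v$ satisfying $p$ we can choose $\varphi_{w,v}\in\mathcal L_\Lambda$ true at $w$ and false at $v$. There are finitely many pointed models on $\mathfrak F$ in the letter $p$, and $\bigvee_w\bigwedge_v\varphi_{w,v}$ defines ${\sim}p$. ∎

**7.2 Theorem.** *Let $\Lambda$ be in family 7 or 8. Deciding whether $\Lambda$ recovers negation over a given finite frame is coNP-complete. It remains so for reflexive frames with two strongly connected components, one of which is a single world.*

*Proof.* By Lemma 7.1 and Theorem 2.4, failure is certified by two valuations of $p$ and a strict simulation on the disjoint union of the two models. So the problem is in coNP.

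For hardness we use hypergraph two-colourability, which is NP-complete [11]. An instance consists of a nonempty finite set $A$ and nonempty subsets $e_0,\dots,e_{m-1}$ covering $A$. The question is whether some $X\subseteq A$ meets every $e_j$ and contains none of them. By repeating subsets, we may assume that $m$ is an odd prime with $m\ge|A|$. Bertrand's postulate keeps this padding polynomial.

Let $B=\{b_j\mid j\in\mathbb Z/m\mathbb Z\}$, and fix an injection $g\colon A\to B$. Define a frame on the disjoint union $W=A\cup B\cup\{h,y\}$ by

$$
\begin{aligned}
R[a]&=A\cup\{g(a)\}\quad(a\in A), & R[b_j]&=\{b_j,b_{j+1},h\}\cup e_j,\\
R[h]&=A\cup\{h,y\}, & R[y]&=\{y\}.
\end{aligned}
$$

This frame is reflexive, and $W\setminus\{y\}$ is strongly connected. We show that recovery fails exactly when the instance is two-colourable.

Suppose first that $X$ is a two-colouring. Partition $W$ into $X$, $A\setminus X$, $B$, $\{h\}$ and $\{y\}$. Let $S$ be the union of the corresponding equivalence relation with $(A\setminus X)\times X$. Any two worlds linked by $S$ have successors in the same parts of the partition. So $S$ is a strict $\{{\smile},{\frown}\}$-simulation for $X$, and recovery fails.

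Now suppose that $\{{\frown},\mathsf I\}$ fails to recover negation, and take $w,v$ as in Lemma 7.1. Apply (Sim${\frown}$) to the edge $vRv$ in the disjoint union of their models. We obtain a successor of $w$ that subsumes $v$, and so satisfies $p$ and subsumes $w$. Thus the subsumption preorder $\preceq$ on the model of $w$ is not symmetric. By Theorem 2.4, it satisfies (Sim${\frown}$) and (Sim$\mathsf I$), and its upsets are closed under ${\frown}$ and $\mathsf I$.

*Step 1: comparable worlds lie in the same one of the sets $A$, $B$, $\{h\}$, $\{y\}$.* Let $y\preceq x$. Condition (Sim${\frown}$), applied to $xRx$, gives $x\preceq y$. Then (Sim$\mathsf I$), applied to $x\preceq y$, gives $y\preceq s$ for every successor $s$ of $x$. So all worlds reachable from $x$ are equivalent to $y$. If $x\ne y$, these are all the worlds, and $\preceq$ would be symmetric. Hence $\{y\}$ is an upset, and so are

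$${\frown}\{y\}=A\cup B\qquad\text{and}\qquad\mathsf I(A\cup B)=B.$$

Suppose that $h\preceq y$, and pick $a\in A$. Since $y\not\preceq a$, (Sim$\mathsf I$) gives $h\preceq a$. By (Sim${\frown}$), the world $g(a)$ is then below a successor of $h$. This is impossible, as $B$ is an upset disjoint from $R[h]$.

So $W\setminus\{y\}$ is an upset. Hence so are $\mathsf I(W\setminus\{y\})=\{h\}$ and $(A\cup B)\cap{\frown}\{h\}=A$. The four sets are upsets that partition $W$, which proves the claim.

*Step 2: on $B$, the preorder is either equality or the total relation.* By Step 1, the restriction of $\preceq$ to $B$ satisfies (Sim${\frown}$) and (Sim$\mathsf I$) in the subframe induced on $B$. This subframe is an odd cycle with loops, so negation is recovered over it by Theorem 6.2. By Lemma 2.5, the restriction is not strict for any of its upsets. It is therefore an equivalence relation $\equiv$.

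Let $b_i\equiv b_j$. If $b_{i+1}\not\equiv b_{j+1}$, then (Sim${\frown}$), used in both directions, gives $b_{j+1}\equiv b_i$ and $b_{i+1}\equiv b_j$, which is a contradiction. So $\equiv$ is invariant under rotation. Since $m$ is prime, the claim follows.

*Step 3: the instance is two-colourable.* By Steps 1 and 2, there are $a,a'\in A$ with $a\preceq a'$ and $a'\not\preceq a$. Condition (Sim${\frown}$) and Step 1 give $g(a')\preceq g(a)$. As $g$ is injective, $\preceq$ must be total on $B$.

Put $X:=\{x\in A\mid a'\preceq x\}$, choose $i,k$ with $a\in e_i$ and $a'\in e_k$, and let $j$ be arbitrary. Applying (Sim${\frown}$) to $b_j\preceq b_k$, we find a successor of $b_j$ above $a'$. It lies in $e_j\cap X$.

Applying (Sim$\mathsf I$) to $b_i\preceq b_j$, and using $b_i\not\preceq a$, we find a successor of $b_j$ below $a$. It lies in $e_j$, and it is outside $X$ because $a'\not\preceq a$. So $X$ is a two-colouring. ∎

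**7.3 Corollary.** *Two types recover negation over the same logics if and only if they belong to the same family.*

*Proof.* For families 1–6, types in one family agree by Theorem 3.2. Within family 7, and within family 8, the languages are equally expressive up to duality.

Let $\mathfrak G$ be the frame built above from an instance that is not two-colourable. The preceding results, together with persistence under enlarging the type, give the following table. It separates any two families.

| Frame | Families that recover negation |
|---|---|
| one reflexive world | 2, 3, 4, 5, 6, 7, 8 |
| $\mathfrak F_1$ | 2 |
| $\mathfrak F_2$ | 2, 3, 8 |
| two worlds with the total relation | 2, 3, 4, 5 |
| $\mathfrak G$ | 2, 3, 4, 7, 8 |

∎

## 8 Logics given by an axiom

Write $\mathsf K\oplus\alpha$ for the least logic containing the modal formula $\alpha$. The undecidability proof below follows the pattern of Chagrov's method for properties of calculi [5, Chapter 17]: depending on the answer to an undecidable question, a logic either collapses or retains a specially designed frame.

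**8.1 Theorem.** *Fix a type $\Lambda$. The problem whether $\Lambda$ recovers negation over $\mathsf K\oplus\alpha$, for a given $\alpha$, is decidable if $\Lambda$ is in families 1–4. It is undecidable if $\Lambda$ is in families 5–8, even when $\alpha$ has $p\to\Diamond p$ as a conjunct. The same holds for recovery over the class of frames that validate $\alpha$.*

*Proof.* In both versions of the problem, a frame validates the logic concerned iff it validates $\alpha$. By Makinson's theorem [12], a logic is consistent iff one of the two one-world frames validates it. Every type recovers negation over the inconsistent logic. So Lemma 3.3 and Theorem 4.3(ii) give decision procedures for families 1–4.

For the other families we use tilings. Given relations $H,V$ on $\{1,\dots,m\}$, it is undecidable whether there is a map $\tau\colon\mathbb N^2\to\{1,\dots,m\}$ with

$$(\tau(i,j),\tau(i+1,j))\in H\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in V$$

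for all $i,j$ [1]. By letting the tiles record the parities of both coordinates, we may assume that $H$, $V$ and the identity relation are pairwise disjoint.

Put $N:=m+2$, and for $j\ge1$ and $1\le k\le m$ define

$$\beta:=\Diamond^N\mathsf Ip,\qquad\delta_j:=\mathsf I\Box^{j-1}\beta,\qquad\lambda_k:=\delta_2\wedge\Diamond\delta_{k+2},\qquad\lambda:=\bigvee_k\lambda_k.$$

Let $\Diamond_H\chi:=\bigvee_{(k,l)\in H}(\lambda_k\wedge\Diamond(\lambda_l\wedge\chi))$, and define $\Diamond_V$ likewise. Let $\alpha$ be the conjunction of:

- (A1) $p\to\Diamond p$;
- (A2) $\mathsf Ip\to\Diamond^N\lambda$;
- (A3) ${\sim}(\lambda_k\wedge\lambda_l)$ for all $k\ne l$;
- (A4) $\lambda\to\Diamond_H\top\wedge\Diamond_V\top$;
- (A5) ${\sim}(\Diamond_H\Diamond_Vq\wedge\Diamond_V\Diamond_H{\sim}q)$.

This formula is valid on a single reflexive world, so $\mathsf K\oplus\alpha$ is consistent.

*Case 1: there is no tiling.* Let $Z$ be the truth set of $\lambda$ in the canonical model of $\mathsf K\oplus\alpha$. By (A3), each $x\in Z$ satisfies exactly one $\lambda_k$, and we call $k$ its tile. By (A4), there are maps $f,g\colon Z\to Z$ that choose successors whose tiles match according to $H$ and $V$, respectively.

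If $g(f(x))\ne f(g(x))$ for some $x$, a formula separating these two worlds yields an instance of (A5) that is false at $x$. So $f$ and $g$ commute. For any $x\in Z$, the tiles of the worlds $f^i(g^j(x))$ would now form a tiling. Hence $Z$ is empty.

By (A2), the logic contains $p\to\Box p$. Together with (A1), this makes both ${\smile}p$ and ${\frown}p$ equivalent to ${\sim}p$. So $\Lambda$ recovers negation in both versions of the problem.

*Case 2: there is a tiling $\tau$.* Let $W:=\mathbb N^2\cup\{c_1,\dots,c_m,h,h',y\}$. Let $R$ be the least reflexive relation on $W$ such that:

- $h$ and $h'$ see every world;
- $(i,j)$ sees $(i+1,j)$, $(i,j+1)$, $h$ and $c_{\tau(i,j)}$;
- $c_1$ sees $(0,0)$, and $c_{k+1}$ sees $c_k$.

Every world other than $y$ reaches every world in at most $N$ steps. The distance to $y$ is $1$ from $h$ and $h'$, it is $2$ from the points of $\mathbb N^2$, and it is $k+2$ from $c_k$.

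We check that this frame validates $\alpha$. Formula (A1) holds by reflexivity. Fix a valuation. If $\mathsf Ip$ is false everywhere, then so are $\beta$ and all $\lambda_k$, and (A2)–(A5) hold trivially.

Otherwise $\mathsf Ip$ is true at some world, which cannot be $y$. Then $\beta$ defines $W\setminus\{y\}$. By (1), $\delta_j$ defines the set of worlds at distance $j$ from $y$, so $\lambda_k$ defines $\tau^{-1}(k)$. By the disjointness assumption, $\Diamond_H$ and $\Diamond_V$ are the diamonds of the horizontal and vertical successor functions on $\mathbb N^2$. Thus (A2)–(A5) hold again.

It remains to see that $\Lambda$ does not recover negation over this frame. For family 5 this follows from Corollary 5.2, since the edge from $h$ to $y$ lies on no cycle. For families 6–8, note that $R[h]=R[h']$. So the identity relation together with $(h,h')$ is a strict $\{{\smile},{\frown},\mathsf I,\mathsf D\}$-simulation for $\{h'\}$, and Lemma 2.5 applies. Hence recovery fails in both versions of the problem. ∎

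**8.2 Remark.** Decidability is not monotone in the type. Recovery is decidable for $\{\mathsf C\}$, undecidable for $\{\mathsf C,{\frown}\}$, and decidable again for $\{\mathsf C,{\frown},\mathsf I\}$.

## 9 Conclusion

The 64 restorative languages fall into eight families according to the logics over which they define classical negation. Six families admit the criteria of Theorem 3.2. For the other two, the problem contains the even cycle problem and is coNP-complete on finite frames. Several questions remain open.

**Strong connectivity without reflexivity.** Theorem 7.2 shows what happens when strong connectivity is dropped from Theorem 6.2. We do not know the complexity of recovery for families 7 and 8 on finite strongly connected frames that need not be reflexive.

**The size of definitions.** Theorem 6.2 gives definitions with quadratically many subformulas. Does a polynomial bound hold on every finite frame over which family 7 or 8 recovers negation?

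**Combined modalities.** The same question can be asked for the combined modalities proposed in [6, Section 9]. It would be interesting to know for which sets of them recovery is governed by finitely many forbidden frames, as in Theorem 4.3.
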